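\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\bD}{{\partial\mathcal{D}}}
\newcommand{\cS}{{\mathcal{S}^\gamma}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Uad}{U^{\textup{ad}}}
\newcommand{\Uadh}{U_h^{\textup{ad}}}
\renewcommand{\d}{\textup{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the stochastic Galerkin error estimate for Dirichlet boundary control with affine random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the stochastic Galerkin discretization of a box-constrained elliptic Dirichlet control problem on a convex polytope in at most three dimensions. The data are affine in finitely many bounded independent random variables, the diffusion coefficient is uniformly positive and Lipschitz continuous, and the spatial meshes are quasi-uniform. A short proof is given of the $L^2$-error estimate of Winkler and Y\"ucel for the control and the state. It combines one estimate for the state equation with a symmetric averaging operator on the boundary. The desired state need only be square integrable, and the constant does not depend on the polynomial degrees.
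\end{abstract}

\section{Introduction}\label{sec:intro}

Material parameters, sources and boundary values of a diffusion process are seldom known exactly, and a control often has to be fixed before they can be observed. One then models the data as random fields and looks for a deterministic control that performs best on average. Discretizations of such problems have been studied, e.g., in \cite{GLL} for Neumann control and in \cite{WY} for Dirichlet control. The problem of \cite{WY} reads
\begin{equation}\label{eq:cost}
 \min_{u\in\Uad}\ \mathcal J(y,u):=\frac12\,\E\int_\cD (y-y^d)^2\,\d x+\frac\alpha2\int_\bD u^2\,\d s
\end{equation}
subject to
\begin{equation}\label{eq:pde}
 -\nabla\cdot(a\nabla y)=f\quad\text{in }\cD\times\Gamma,\qquad y=u+b\quad\text{on }\bD\times\Gamma.
\end{equation}
Here $\alpha>0$, the random vector $\xi$ on which $a$, $f$ and $b$ depend ranges over $\Gamma\subset\R^N$, and
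\[
 \Uad:=\{u\in L^2(\bD):\ u_a\le u\le u_b\ \text{a.e.}\}
\]
with real constants $u_a\le u_b$.

For deterministic data, finite element error estimates can be found in \cite{CR,MRV,AMPR18} for polygons and in \cite{PV} for convex polyhedra. Winkler and Y\"ucel combined the approach of \cite{AMPR18} with the stochastic Galerkin analysis of \cite{BTZ}. Their main result \cite[Theorem~4.5]{WY} concerns convex polytopes, quasi-uniform meshes, data that are affine in $\xi$, and $y^d\in H^t(\cD)$ with $t>0$. It states that
\begin{equation}\label{eq:main}
 \|u-u_h\|_{L^2(\bD)}+\|y-y_h^\gamma\|_{L^2(\Gamma;L^2(\cD))}
 \le C\left(h^{1/2}+h^{-1/2}\sum_{n=1}^N\Big(\frac{\gamma_n r_n}{2}\Big)^{q_n+1}\right),
\end{equation}
where $h$ is the spatial mesh size, $\gamma_n$ and $q_n$ are the mesh size and the degree in the direction $\xi_n$, and $r_n=\|\partial_{\xi_n}a\|_{L^\infty(\cD)}/a_{\min}$. Their proof bounds three separate terms. The first needs the solution-dependent quasi-interpolant of \cite{CR} and the corner regularity theory of \cite{AMPR15}. The other two need the $H^{1/2}(\bD)$-stability of the $L^2$-projection, stability results for discrete harmonic extensions, an inverse inequality in $\xi$, and bounds for the $\xi$-derivatives of the state, the adjoint state and a further dual solution.

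The purpose of this note is to prove \eqref{eq:main} with much less. Two observations make this possible.
\begin{itemize}
\item Carstensen's quasi-interpolant $Q_h$ \cite{Car} is an average with a symmetric kernel, so $(v,v-Q_hv)_{L^2(\bD)}$ is the square of a seminorm. Testing the optimality condition with $Q_hu$ bounds this seminorm of $u$ by that of the mean co-normal derivative of the adjoint state. This one line deals with the control constraints. No regularity theory for $u$ and no discussion of active sets is required.
\item The state equation has to be analyzed only for \emph{discrete} controls. Their extension by zero costs a factor $h^{-1/2}$ in energy. Discretizing first in $x$ and then in $\xi$ gains the factors $h$ and $\sum_n(\gamma_nr_n/2)^{q_n+1}$, respectively. The only function differentiated in $\xi$ is the solution of a finite linear system, and no error estimate for the adjoint equation is required.
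\end{itemize}
Beyond elementary Hilbert and Sobolev space arguments, the proof uses three textbook facts: the trace theorem, $H^2$-regularity of the Laplacian on convex domains, and the Lagrange interpolation estimate. It also gives slightly more than \cite{WY}. The hypothesis $y^d\in H^t(\cD)$ is relaxed to $y^d\in L^2(\cD)$. Moreover, the factors $q_n+2$ of \cite[Lemmas~4.3 and~4.4]{WY} never arise, so $C$ is independent of the degrees. (A degree $q_n=0$ is admitted under two conditions that are implicit in \cite{WY}; see Assumption~\ref{asm:degree}.)

Most of the individual tools are known. The operator $Q_h$ was applied to constrained control problems in \cite{RMV}. Testing a variational inequality with an admissible smoothing of its own solution is in the spirit of \cite{BS}. Our comparison of the two optimality conditions follows \cite{Falk} and \cite[Theorem~3.2]{AMPR18}. Splitting off the projection error of the Dirichlet data is as in \cite{Ber}, and the extension by zero appears in \cite{MRV,AMPR18}. State error bounds that are uniform over $L^2$-bounded controls are used in \cite{GHZ} for a deterministic parabolic problem. The recursion for parametric derivatives and the tensor product estimate go back to \cite{BTZ}.

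Section~\ref{sec:model} collects the assumptions and the optimality condition, and Section~\ref{sec:sg} describes the discretization. The estimate \eqref{eq:main} is proved in Section~\ref{sec:error} as Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} contains some closing comments.

\section{Stochastic Dirichlet boundary control problem}\label{sec:model}

Let $\cD\subset\R^d$, $d\in\{1,2,3\}$, be a bounded convex polytope with outer unit normal $\nu$. Let $\Gamma=\prod_{n=1}^N\Gamma_n$ be a product of compact intervals with a probability density $\rho(\xi)=\prod_n\rho_n(\xi_n)$. The expectation $\E$ and the spaces $L^2(\Gamma;X)$ refer to the measure $\rho\,\d\xi$. The subscripts $\cD$ and $\bD$ mark the inner products and norms of $L^2(\cD)$ and $L^2(\bD)$, and we set
\[
 [v,w]:=\E\,(v,w)_\cD,\qquad \|v\|:=[v,v]^{1/2},\qquad a[v,w]:=[a\nabla v,\nabla w].
\]
The space $H^{1/2}(\bD)$ consists of all $v\in L^2(\bD)$ with
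\[
 |v|_{1/2}^2:=\iint_{x\ne x'}\frac{|v(x)-v(x')|^2}{|x-x'|^{d}}\,\d s_x\,\d s_{x'}<\infty.
\]
For $d=1$, the measure $\d s$ is the counting measure on the two end points.

\begin{assumption}\label{asm:data}
The desired state satisfies $y^d\in L^2(\cD)$, and
\[
 a=a_0+\sum_{n=1}^N\xi_na_n,\qquad f=f_0+\sum_{n=1}^N\xi_nf_n,\qquad b=b_0+\sum_{n=1}^N\xi_nb_n
\]
with $a_n\in W^{1,\infty}(\cD)$, $f_n\in L^2(\cD)$ and $b_n\in H^{1/2}(\bD)$ for $n=0,\dots,N$. Moreover, $0<a_{\min}\le a\le a_{\max}$ on $\cD\times\Gamma$.
\end{assumption}

These fields are the truncated Karhunen--Lo\`eve expansions $a_N,f_N,b_N$ to which \cite[Theorem~4.5]{WY} refers. The coefficient is of class $C^1$ there. We understand this up to the boundary, in line with the $H^2$-estimates used in that paper; Lipschitz continuity is enough for us.

We use the following two facts; see \cite[Theorems~1.5.1.3 and~3.2.1.2]{Gri}. The trace operator is bounded from $H^1(\cD)$ to $H^{1/2}(\bD)$. Since $\cD$ is convex, every $\varphi\in H_0^1(\cD)$ with $\Delta\varphi\in L^2(\cD)$ satisfies $\|\varphi\|_{H^2(\cD)}\le C\|\Delta\varphi\|_\cD$.

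For $F\in L^2(\Gamma;L^2(\cD))$ let $\varphi=TF\in L^2(\Gamma;H_0^1(\cD))$ be the weak solution of $-\nabla\cdot(a\nabla\varphi)=F$. Then $\|\nabla\varphi\|\le C\|F\|$ and $-\Delta\varphi=(F+\nabla a\cdot\nabla\varphi)/a$, whence
\begin{equation}\label{eq:shift}
 \|TF\|_{L^2(\Gamma;H^2(\cD))}\le C\|F\|.
\end{equation}
The state $y(w)$ of a control $w\in L^2(\bD)$ is the very weak solution of \eqref{eq:pde}, that is,
\begin{equation}\label{eq:veryweak}
 [y(w),F]=[f,TF]-\E\,(w+b,\,a\,\partial_\nu TF)_\bD\qquad\forall F\in L^2(\Gamma;L^2(\cD)).
\end{equation}
By \eqref{eq:shift}, the trace theorem and the Riesz theorem, this defines $y(w)\in L^2(\Gamma;L^2(\cD))$ uniquely. For the same reason, two very weak solutions $y_1,y_2$ with source $f$ and Dirichlet data $\beta_1,\beta_2$ satisfy
\begin{equation}\label{eq:stab}
 \|y_1-y_2\|^2\le C\,\E\,\|\beta_1-\beta_2\|_\bD^2.
\end{equation}
By Green's formula, weak solutions in $L^2(\Gamma;H^1(\cD))$ are very weak solutions.

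We can write $y(w)=y(0)+Sw$ with a bounded linear operator $S$. The reduced cost functional is thus continuous and strongly convex, and it has a unique minimizer $u\in\Uad$. Put
\[
 y:=y(u),\qquad p:=T(y-y^d),\qquad g:=\E[a\,\partial_\nu p].
\]
The choice $F=y-y^d$ in \eqref{eq:veryweak} gives
\begin{equation}\label{eq:adjoint}
 [y-y^d,Sw]=-(g,w)_\bD\qquad\forall w\in L^2(\bD),
\end{equation}
so the optimality condition reads
\begin{equation}\label{eq:vi}
 (\alpha u-g,\,w-u)_\bD\ge0\qquad\forall w\in\Uad.
\end{equation}

Although $\nu$ jumps between facets, $g$ has half a derivative on the whole boundary. Results of this kind are known from \cite[Lemma~A.2]{CMR} and \cite[Theorem~4]{PV}. Here is a direct argument.

\begin{lemma}\label{lem:g}
Under Assumption~\ref{asm:data} there holds $g\in H^{1/2}(\bD)$.
\end{lemma}
\begin{proof}
The field $G:=\E[a\nabla p]$ lies in $H^1(\cD)^d$. The tangential derivatives of $p$ vanish on each facet, so $G=g\,\nu$ on $\bD$. Take a ball in $\cD$ with center $x_0$ and radius $R$, and let $m(x):=(x-x_0)/R$. Convexity gives $m\cdot\nu\ge1$. Hence, on $\bD$, the function $m\cdot G$ has the sign of $g$ and modulus at least $|g|=|G|$. This means that
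\[
 g=\max\{-|G|,\ \min\{m\cdot G,\ |G|\}\}.
\]
Thus $g$ is a Lipschitz function of the traces of $G$ and $m\cdot G$. These have finite seminorms $|\cdot|_{1/2}$, and therefore so has $g$.
\end{proof}

\section{Stochastic Galerkin discretization}\label{sec:sg}

The scheme is that of \cite{WY}. Partition $\Gamma$ into finitely many boxes whose sides in the direction $\xi_n$ have length at most $\gamma_n$. For $q\in\mathbb N_0^N$, let $\cS\subset L^2(\Gamma)$ consist of the functions that are, on each box, polynomials of degree at most $q_n$ in $\xi_n$ for every $n$. We abbreviate
\[
 r_n:=\frac{\|a_n\|_{L^\infty(\cD)}}{a_{\min}},\qquad \delta:=\sum_{n=1}^N\Big(\frac{\gamma_nr_n}{2}\Big)^{q_n+1}.
\]
On a quasi-uniform family of simplicial meshes of $\cD$ with mesh size $h$, let $Y_h$ be the space of continuous piecewise linear functions, and set
\[
 V_h:=Y_h\cap H_0^1(\cD),\qquad U_h:=Y_h|_\bD,\qquad \Uadh:=U_h\cap\Uad.
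\]
The $L^2(\bD)$-projection onto $U_h$ is denoted by $\Pi_h$. Constants $C$ may depend on the data of the continuous problem, and hence on $u$, $y$ and $g$, and on the mesh regularity. They never depend on $h$, on the partition of $\Gamma$, or on $q$.

The next assumption is void if all degrees are positive.

\begin{assumption}\label{asm:degree}
If $q_n=0$ for some $n$, then $\Pi_hb_n=0$ and $a_n\ne0$.
\end{assumption}

Both conditions are implicit in \cite{WY}. The first one says that $\Pi_hb\in U_h\otimes\cS$; otherwise the discrete state equation below has no solution. The second one holds for Karhunen--Lo\`eve modes and ensures that
\begin{equation}\label{eq:rn}
 r_n^{q_n}\le C\,r_n^{q_n+1},\qquad n=1,\dots,N,
\end{equation}
which is also used in \cite[Corollary~3.3]{WY}. Without it, \eqref{eq:main} is false. Indeed, for $N=1$, $a=1$, $f=\xi_1$, $b=0$ and $q_1=0$, the right-hand side tends to zero with $h$, although $y$ is not piecewise constant in $\xi_1$.

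For $w\in U_h$, the discrete state $y_h^\gamma(w)\in Y_h\otimes\cS$ is the unique solution of
\begin{equation}\label{eq:discstate}
 y_h^\gamma(w)|_\bD=w+\Pi_hb,\qquad a[y_h^\gamma(w),v]=[f,v]\quad\forall v\in V_h\otimes\cS.
\end{equation}
Again $y_h^\gamma(w)=y_h^\gamma(0)+S_h^\gamma w$ with a linear operator $S_h^\gamma$. The discrete optimal control $u_h$ is the unique minimizer of $\mathcal J(y_h^\gamma(w),w)$ over $\Uadh$. With $y_h^\gamma:=y_h^\gamma(u_h)$ it satisfies
\begin{equation}\label{eq:vih}
 \alpha(u_h,w-u_h)_\bD+[y_h^\gamma-y^d,S_h^\gamma(w-u_h)]\ge0\qquad\forall w\in\Uadh.
\end{equation}

\section{Error estimates}\label{sec:error}

Assumptions~\ref{asm:data} and~\ref{asm:degree} are in force throughout this section. We begin with the approximation operators.

Since $d\le3$, the Lagrange interpolant $I_h$ maps $H^2(\cD)\cap H_0^1(\cD)$ into $V_h$, and by \cite[Theorem~3.2.1]{Cia}
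\begin{equation}\label{eq:interp}
 \|\nabla(\varphi-I_h\varphi)\|_\cD\le Ch\|\varphi\|_{H^2(\cD)}.
\end{equation}
Let $x_i$ be the boundary nodes and $\phi_i$ the nodal basis of $U_h$. For $\beta\in U_h$ let $E_h\beta\in Y_h$ be the extension that vanishes at all interior nodes. Scaling on each element gives
\begin{equation}\label{eq:ext}
 \|\nabla E_h\beta\|_\cD^2\le Ch^{d-2}\sum_i\beta(x_i)^2\le Ch^{-1}\|\beta\|_\bD^2.
\end{equation}

The $L^2(\Gamma)$-projection $\Pi_\gamma$ onto $\cS$ satisfies, for smooth $v\colon\Gamma\to L^2(\cD)^d$,
\begin{equation}\label{eq:taylor}
 \|v-\Pi_\gamma v\|\le\sum_{n=1}^N\Big(\frac{\gamma_n}{2}\Big)^{q_n+1}\max_{\xi\in\Gamma}\frac{\|\partial_{\xi_n}^{q_n+1}v(\xi)\|_\cD}{(q_n+1)!}.
\end{equation}
Indeed, $\rho$ is a product density, so on each box $B$ we have $\Pi_\gamma=P_1\cdots P_N$ with univariate orthogonal projections $P_n$. Hence $I-\Pi_\gamma=\sum_nP_1\cdots P_{n-1}(I-P_n)$. The best approximation $P_nv$ is at least as accurate as the Taylor polynomial of degree $q_n$ in $\xi_n$ about the midpoint of the $n$-th side of $B$. This gives \eqref{eq:taylor} on $B$ with the extra factor $(\int_B\rho\,\d\xi)^{1/2}$, and it remains to square and sum over the boxes.

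Finally, the quasi-interpolant $Q_h\colon L^2(\bD)\to U_h$ of \cite{Car} is given by
\[
 (Q_hv)(x):=\int_\bD K_h(x,x')\,v(x')\,\d s_{x'},\qquad K_h(x,x'):=\sum_i\frac{\phi_i(x)\,\phi_i(x')}{(1,\phi_i)_\bD}.
\]
The kernel is nonnegative and symmetric, and $\int_\bD K_h(x,x')\,\d s_{x'}=\sum_i\phi_i(x)=1$. Consequently $Q_h$ maps $\Uad$ into $\Uadh$, and
\begin{equation}\label{eq:form}
 \langle v,w\rangle_h:=(v,w-Q_hw)_\bD=\frac12\iint K_h(x,x')\,\big(v(x)-v(x')\big)\big(w(x)-w(x')\big)\,\d s_x\,\d s_{x'}
\end{equation}
is a symmetric positive semidefinite form. With $|v|_h:=\langle v,v\rangle_h^{1/2}$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
 \|Q_hv\|_\bD\le\|v\|_\bD,\qquad\|v-Q_hv\|_\bD^2\le2\,|v|_h^2.
\end{equation}

We first reduce the total error to two quantities, neither of which involves the discrete optimization problem.

\begin{theorem}\label{thm:general}
The continuous and the discrete optimal solutions satisfy
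\[
 \|u-u_h\|_\bD+\|y-y_h^\gamma\|\le C\,(|g|_h+\eta),\qquad\text{where}\quad
 \eta:=\sup_{w\in U_h}\frac{\|y(w)-y_h^\gamma(w)\|}{1+\|w\|_\bD}.
\]
\end{theorem}
\begin{proof}
Put $\tau:=|g|_h+\eta$ and $u^*:=Q_hu\in\Uadh$. Testing \eqref{eq:vi} with $u^*$ and applying the Cauchy--Schwarz inequality to the form \eqref{eq:form}, we find
\begin{equation}\label{eq:key}
 0\le(\alpha u-g,u^*-u)_\bD=\langle g-\alpha u,u\rangle_h\le|u|_h\,\big(|g|_h-\alpha|u|_h\big).
\end{equation}
Hence $\alpha|u|_h\le|g|_h$. By \eqref{eq:key} and \eqref{eq:jensen} this implies
\begin{equation}\label{eq:ustar}
 (\alpha u-g,u^*-u)_\bD\le\tau^2/\alpha,\qquad\|u-u^*\|_\bD\le C\tau,
\end{equation}
and therefore
\begin{equation}\label{eq:ystar}
 \|y-y_h^\gamma(u^*)\|\le\|S(u-u^*)\|+\eta\,(1+\|u^*\|_\bD)\le C\tau.
\end{equation}

Let $e:=u^*-u_h\in U_h$. Taking $w=te$ in the definition of $\eta$ and letting $t\to\infty$ shows that $\|(S_h^\gamma-S)e\|\le\eta\|e\|_\bD$. Moreover, \eqref{eq:vi} with $w=u_h$ and \eqref{eq:ustar} give $(\alpha u-g,e)_\bD\le\tau^2/\alpha$. Using \eqref{eq:vih} with $w=u^*$ and then \eqref{eq:adjoint}, we obtain
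\begin{align*}
 \alpha(u-u_h,e)_\bD+[y-y_h^\gamma,S_h^\gamma e]
 &\le\alpha(u,e)_\bD+[y-y^d,S_h^\gamma e]\\
 &=(\alpha u-g,e)_\bD+[y-y^d,(S_h^\gamma-S)e]\le C\tau\,(\tau+\|e\|_\bD).
\end{align*}
On the left we insert
\begin{equation}\label{eq:split}
 u-u_h=e+(u-u^*),\qquad y-y_h^\gamma=S_h^\gamma e+(y-y_h^\gamma(u^*)).
\end{equation}
In view of \eqref{eq:ustar} and \eqref{eq:ystar}, this leads to
\[
 \alpha\|e\|_\bD^2+\|S_h^\gamma e\|^2\le C\tau\,\big(\tau+\|e\|_\bD+\|S_h^\gamma e\|\big).
\]
Young's inequality gives $\|e\|_\bD+\|S_h^\gamma e\|\le C\tau$. All four terms on the right-hand sides of \eqref{eq:split} are now bounded by $C\tau$.
\end{proof}

The next two lemmas bound $|g|_h$ and $\eta$.

\begin{lemma}\label{lem:kernel}
For all $v\in H^{1/2}(\bD)$ there holds $|v|_h\le Ch^{1/2}|v|_{1/2}$.
\end{lemma}
\begin{proof}
Quasi-uniformity gives $(1,\phi_i)_\bD\ge h^{d-1}/C$, so $K_h\le Ch^{1-d}$. Also, $K_h(x,x')=0$ if $|x-x'|>2h$. Hence $K_h(x,x')\le Ch\,|x-x'|^{-d}$ for $x\neq x'$, and we insert this into \eqref{eq:form}.
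\end{proof}

\begin{lemma}\label{lem:state}
There holds $\eta\le Ch^{-1/2}(h+\delta)$.
\end{lemma}
\begin{proof}
We start with an energy estimate for fixed $\xi\in\Gamma$. Let $V$ be $H_0^1(\cD)$ or $V_h$. Given $\beta\in U_h$, $F\in L^2(\cD)$ and $H\in L^2(\cD)^d$, the problem
\begin{equation}\label{eq:aux}
 \zeta\in E_h\beta+V,\qquad(a\nabla\zeta,\nabla v)_\cD=(F,v)_\cD+(H,\nabla v)_\cD\quad\forall v\in V
\end{equation}
has a unique solution. Testing with $\zeta-E_h\beta$ and using Poincar\'e's inequality and \eqref{eq:ext}, we get
\begin{equation}\label{eq:energy}
 \|\nabla\zeta\|_\cD\le C\big(h^{-1/2}\|\beta\|_\bD+\|F\|_\cD+\|H\|_\cD\big).
\end{equation}

Now fix $w\in U_h$ and put $M:=h^{-1/2}(1+\|w\|_\bD)$. For each $\xi$, let $z(\xi)$ and $z_h(\xi)$ solve \eqref{eq:aux} with $\beta=w+\Pi_hb$, $F=f$ and $H=0$, for $V=H_0^1(\cD)$ and $V=V_h$, respectively. Since $h\le\operatorname{diam}\cD$ and $\Gamma$ is bounded, \eqref{eq:energy} yields
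\begin{equation}\label{eq:M}
 \|\nabla z(\xi)\|_\cD+\|\nabla z_h(\xi)\|_\cD\le CM\qquad\forall\xi\in\Gamma.
\end{equation}
We pass from $y(w)$ to $y_h^\gamma(w)$ through $z$ and $z_h$.

\emph{Boundary data.} The Dirichlet data of $y(w)$ and $z$ differ by $b-\Pi_hb$. From \eqref{eq:stab}, the best approximation property of $\Pi_h$, \eqref{eq:jensen} and Lemma~\ref{lem:kernel} we get
\begin{equation}\label{eq:e1}
 \|y(w)-z\|\le C\big(\E\,\|b-Q_hb\|_\bD^2\big)^{1/2}\le Ch^{1/2}\le ChM.
\end{equation}

\emph{Discretization in $x$.} For each $\xi$, the difference $z-z_h$ lies in $H_0^1(\cD)$ and is Galerkin orthogonal to $V_h$. With $\varphi:=T(z-z_h)$, the estimates \eqref{eq:M}, \eqref{eq:interp} and \eqref{eq:shift} give
\begin{equation}\label{eq:e2}
 \|z-z_h\|^2=a[z-z_h,\varphi-I_h\varphi]\le ChM\,\|z-z_h\|.
\end{equation}

\emph{Discretization in $\xi$.} The nodal values of $z_h$ solve an invertible linear system whose entries are polynomials in $\xi$, so $z_h$ is smooth on $\Gamma$. Fix $n$ and let $t_k:=\partial_{\xi_n}^kz_h/k!$. Since the data are affine in $\xi$, differentiation of \eqref{eq:aux} shows that, for all $v\in V_h$,
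\begin{align*}
 t_1|_\bD&=\Pi_hb_n,&(a\nabla t_1,\nabla v)_\cD&=(f_n,v)_\cD-(a_n\nabla z_h,\nabla v)_\cD,\\
 t_k|_\bD&=0,&(a\nabla t_k,\nabla v)_\cD&=-(a_n\nabla t_{k-1},\nabla v)_\cD\qquad(k\ge2).
\end{align*}
The first line, \eqref{eq:energy} and \eqref{eq:M} give $\|\nabla t_1\|_\cD\le CM$. The second line with $v=t_k$ gives $\|\nabla t_k\|_\cD\le r_n\|\nabla t_{k-1}\|_\cD$. Thus $\|\nabla t_{q_n+1}\|_\cD\le CMr_n^{q_n}$ on $\Gamma$. By \eqref{eq:rn} and \eqref{eq:taylor}, applied to $\nabla z_h$,
\[
 \|\nabla(z_h-\Pi_\gamma z_h)\|\le C\delta M.
\]
The function $\theta:=z_h-y_h^\gamma(w)$ vanishes on $\bD$, and $a[\theta,v]=0$ for all $v\in V_h\otimes\cS$. The projection $\Pi_\gamma$ leaves the trace $w+\Pi_hb$ unchanged, so $v=\Pi_\gamma z_h-y_h^\gamma(w)$ belongs to this space. Hence $a[\theta,\theta]=a[\theta,z_h-\Pi_\gamma z_h]$, and Poincar\'e's inequality yields
\begin{equation}\label{eq:e3}
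 \|z_h-y_h^\gamma(w)\|\le C\|\nabla\theta\|\le C\|\nabla(z_h-\Pi_\gamma z_h)\|\le C\delta M.
\end{equation}

Together, \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3} give $\|y(w)-y_h^\gamma(w)\|\le C(h+\delta)M$ with $C$ independent of $w$.
\end{proof}

The main result follows at once.

\begin{theorem}\label{thm:main}
Let $\cD\subset\R^d$, $d\le3$, be a bounded convex polytope with a quasi-uniform family of meshes, and let Assumptions~\ref{asm:data} and~\ref{asm:degree} hold. Then the solution $(y,u)$ of \eqref{eq:cost}--\eqref{eq:pde} and its stochastic Galerkin approximation $(y_h^\gamma,u_h)$ from Section~\ref{sec:sg} satisfy
\[
 \|u-u_h\|_{L^2(\bD)}+\|y-y_h^\gamma\|_{L^2(\Gamma;L^2(\cD))}
 \le C\left(h^{1/2}+h^{-1/2}\sum_{n=1}^N\Big(\frac{\gamma_nr_n}{2}\Big)^{q_n+1}\right),
\]
where $C$ is independent of $h$, of the partition of $\Gamma$, and of $q$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:g} and~\ref{lem:kernel} give $|g|_h\le Ch^{1/2}$, and Lemma~\ref{lem:state} gives $\eta\le C(h^{1/2}+h^{-1/2}\delta)$. Now apply Theorem~\ref{thm:general}.
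\end{proof}

\begin{remark}
The control bounds entered the error analysis only through the inclusions $Q_h\Uad\subset\Uadh\subset\Uad$. Theorem~\ref{thm:main} therefore remains true, with the same proof, if one or both bounds are absent.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The estimate of \cite{WY} has been reduced to the inequality \eqref{eq:key} for the control constraints and to Lemma~\ref{lem:state} for the state equation. The geometry of $\cD$ matters only through its convexity, and the argument is the same in one, two and three dimensions. Rates above $h^{1/2}$, which are known for deterministic problems with smoother desired states \cite{AMPR18,PV}, depend on the angles of the domain and are not addressed here.

\end{document}
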